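\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\tp}{^{\mathbb T}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{The cost of zero-norm regularized least squares\\ beyond the incoherence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing zero-norm regularized least squares (LS) estimators, such as the calibrated estimator of Tao, Pan and Bi for error-in-variables regression. Guarantees that rest on an entrywise bound $\mu$ for the Gram matrix usually stop when the product of $\mu$ and the sparsity $s$ reaches a constant. We determine what happens afterwards. For every design with $p$ columns and mutual coherence $\mu$, and every response, a deterministic algorithm uses $p^{O(\epsilon^{-2}(1+s^2\mu^2)\log p)}$ arithmetic operations to find at most $(1+\epsilon)s$ predictors that fit at least as well as the best $s$. This solves the zero-norm regularized problem within a factor $1+\epsilon$ whenever it has an $s$-sparse minimizer. The algorithm also lists the supports of all $s$-sparse exact solutions. No restricted eigenvalue, signal strength or conditioning assumption is needed. For a Gram matrix within entrywise distance $\mu$ of a matrix $\succeq\kappa I$, a branching multi-stage convex relaxation gives a coarser guarantee, with $\mu/\kappa$ in place of $\mu$ and a further logarithm of the dynamic range in the exponent. Under the randomized exponential time hypothesis, the exponent $s^2\mu^2$ is optimal up to a factor $s^{o(1)}$ for $\mu=s^{-\alpha}$ with any $1/2\le\alpha<1$, even for constant-factor approximation.
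\end{abstract}

\section{Introduction}

In high-dimensional linear regression one observes
\begin{equation}\label{model}
y=X\beta^*+\varepsilon,
\end{equation}
where $X$ is an $n\times p$ matrix of covariates and $\beta^*$ has $s\ll p$ nonzero entries. The benchmark estimator minimizes $\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_0$. Under Gaussian noise of variance $\sigma^2$, its prediction error is $O(\sigma^2s\log(p)/n)$ for every design. Computing it is NP-hard \citep{Nat95}, and substitutes such as the Lasso reach this rate only under conditions on $X$.

Often only a corrupted version $Z$ of $X$ is available. \citet{LW12} replaced $\Sigma=X\tp X/n$ and $X\tp y/n$ by unbiased surrogates $\widehat\Sigma$ and $\widehat\xi$. Because $\widehat\Sigma$ is usually indefinite, \citet{DZ17} calibrated it by solving
\begin{equation}\label{calib}
\min_{V\succeq\widehat\epsilon I}\|V-\widehat\Sigma\|_{\max}.
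\end{equation}
\citet{TPB18} used the Frobenius norm in \eqref{calib}. They wrote the solution as $\widetilde\Sigma=\widetilde Z\tp\widetilde Z/n$, chose $\widetilde y$ with $\widetilde Z\tp\widetilde y/n=\widehat\xi$, and defined the calibrated zero-norm regularized LS (CaZnRLS) estimator as a solution of
\begin{equation}\label{cazn}
\min_{\beta\in\mathbb R^p}\ \frac1{2n}\|\widetilde y-\widetilde Z\beta\|^2+\lambda\|\beta\|_0 .
\end{equation}
They attack \eqref{cazn} by multi-stage convex relaxation, and bound the error of the iterates when $\Sigma$ has a restricted eigenvalue $\kappa>24s\|\widehat\Sigma-\Sigma\|_{\max}$. Their analysis does not say how close the iterates come to the minimum of \eqref{cazn}, and it gives nothing once this inequality fails.

The oldest condition of this shape involves the mutual coherence $\mu$, the largest absolute cosine between two columns of the design. If $s<(1+1/\mu)/2$, then $\ell_1$-minimization and greedy selection recover $s$-sparse solutions \citep{DE03,GN03,Tro04}. Greedy methods also approximate the best subset when $s\mu$ is small \citep{GMS03,Tro04}. When $s\mu$ is large, the restricted eigenvalues may vanish and sparse solutions need not be unique. Does a small $\mu$ still help in this range, or is exhaustive search over about $p^s$ supports then unavoidable?

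We show that the cost grows like $\exp(s^2\mu^2)$, apart from lower-order factors in the exponent.
\begin{itemize}
\item For every design of coherence $\mu$ and every response, $p^{O(\epsilon^{-2}(1+s^2\mu^2)\log p)}$ operations suffice to match the fit of the best $s$ predictors with $(1+\epsilon)s$ predictors (Theorem~\ref{thm-approx}). This is an approximation scheme for \eqref{cazn} whenever that problem has an $s$-sparse minimizer.
\item A linear system of coherence $\mu$ has at most $p^{O((1+s^2\mu^2)\log p)}$ supports of $s$-sparse solutions, and they can be listed at this cost (Theorem~\ref{thm-list}).
\item For correlated designs, a branching multi-stage convex relaxation gives a weaker guarantee. Its cost is governed by the optimal value of the calibration problem \eqref{calib} (Theorem~\ref{thm-corr}).
\item Under the randomized exponential time hypothesis, for $\mu=s^{-\alpha}$ and $1/2\le\alpha<1$, no constant-factor approximation runs in time $\exp(s^{2-2\alpha-\delta})$ for any $\delta>0$ (Theorem~\ref{thm-lower}).
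\end{itemize}
Thus the cost moves from quasi-polynomial at $\mu\asymp1/s$ to essentially that of exhaustive search at $\mu\asymp1/\sqrt s$. The first two bounds do not depend on the sizes of the coefficients or on how nearly singular the selected columns are.

The closest earlier work is as follows. \citet{Civ17} ruled out polynomial-time constant-factor approximation of the residual at $\mu=s^{-1+\delta}$ under the unique games conjecture, and asked for an NP-hardness proof. \citet{AGNR14} introduced list sparse approximation. They bounded the number of solutions with limited overlap when $s\mu$ is small, and asked for algorithms. \citet{DL14} listed all solutions for spikes and sines when $s<\sqrt2/\mu$. For random supports and signs, the Lasso succeeds far beyond the threshold \citep{CP09}. A cost of about $\exp(s^2/n)$ also appears in a different problem, that of certifying the restricted isometry property of a random matrix \citep{KZ14,DKWB21}. Lower bounds for designs without a coherence restriction are given by \citet{ZWJ14}, \citet{FKT15} and \citet{LMW26}. We know of no published algorithm for general designs and responses whose exponent is $o(s)$ when $s\mu$ grows like a power of $s$.

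Section~\ref{sec2} sets up the problem and Section~\ref{sec3} describes the algorithms. Section~\ref{sec4} states their guarantees and Section~\ref{sec5} the lower bound. Appendix~A contains the proofs, and Appendix~B treats two statistical models. The constants are large, and the algorithms are not proposed for practical use.

We use the following notation. Throughout, $p\ge2$, $1\le s\le p$ and $\ell:=\ln(2p)$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants unless a dependence is indicated. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $e_j$ for the $j$th unit vector. A subvector $b_J$ is identified with its extension by zeros. For $k>0$ and $q\in\mathbb N$, let
\[
\mathcal N(k,q):=\Big\{\frac kq\sum_{l=1}^qY_l:\ Y_l\in\{0,\pm e_1,\dots,\pm e_p\}\Big\}.
\]

\section{The zero-norm regularized LS problem}\label{sec2}

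Problem \eqref{cazn} and its clean version both have the form
\begin{equation}\label{prob}
\min_{\beta\in\mathbb R^p}F_\lambda(\beta):=f(\beta)+\lambda\|\beta\|_0,\qquad f(\beta):=\tfrac12\|\psi-\Phi\beta\|^2 .
\end{equation}
For CaZnRLS, $\Phi=\widetilde Z/\sqrt n$ and $\psi=\widetilde y/\sqrt n$. Let $\phi_1,\dots,\phi_p$ be the columns of $\Phi$, and put
\[
W:=\Phi\tp\Phi,\qquad \xi:=\Phi\tp\psi,\qquad E:=W-I,\qquad \rho(\beta):=\xi-W\beta .
\]

\begin{assumption}\label{ass-coh}
$W_{jj}\le1$ for all $j$, and $\|E\|_{\max}\le\mu$ with $0<\mu\le1$.
\end{assumption}

Unit columns of coherence at most $\mu$ satisfy this assumption. Any design of coherence at most $\mu$ satisfies it after its columns are multiplied by suitable rational numbers, which changes neither supports nor fits.

Let $f_S$ be the minimum of $f$ over vectors supported in $S$. We call $b$ an \emph{LS fit} if $\rho(b)$ vanishes on $\supp(b)$. Since $W_{ii}\le1$,
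\begin{equation}\label{step}
f(\beta+ae_i)\le f(\beta)-a\rho_i(\beta)+a^2/2\qquad\text{for all }a\in\mathbb R.
\end{equation}
Every minimizer $b$ of $F_\lambda$ is an LS fit. Adding or deleting one predictor in \eqref{step} shows that it satisfies
\begin{equation}\label{opt}
\|\rho(b)\|_\infty\le\sqrt{2\lambda}\le|b_j|\qquad\text{for all }j\in\supp(b).
\end{equation}

\section{Algorithms for computing the estimator}\label{sec3}

\subsection{Forward selection with advice}

We describe a polynomial-time procedure that reads a short advice string. The algorithm runs this procedure on every such string.

Fix $s$ and $\epsilon\in(0,1]$. Replace $\mu$ by $\max(\mu,1/s)$, and set
\[
d:=s^2\mu^2,\qquad\nu:=s\mu^2,\qquad\eta_0:=1/\lceil20000/\epsilon\rceil .
\]
Note that $d\ge1$, $\nu\ge\mu\ge1/p$ and $d\mu^2=\nu^2$. If $\mu>\eta_0$, let $\mathcal L(s,\epsilon)$ be the list of all sets of at most $s$ indices. For the rest of this subsection, assume $\mu\le\eta_0$.

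A state consists of disjoint sets $T$ and $R$ of selected and rejected indices. Let $J:=(T\cup R)^c$, and let $P$ be the orthogonal projector onto the range of $\Phi_T$. Define
\[
B:=P\Phi_R,\qquad M:=(I+\nu^{-1}BB\tp)^{-1},\qquad\langle x,x'\rangle_M:=x\tp Mx',
\]
and, for $i\in J$,
\begin{gather*}
a_i:=P\phi_i,\qquad\widetilde a_i:=a_i+\nu^{-1}BW_{Ri},\qquad c_i:=\nu^{-1}B\tp Ma_i,\\
g_i:=\big\langle(I-P)(\phi_i-\Phi_Rc_i),\psi\big\rangle .
\end{gather*}
An index $i\in J$ is \emph{heavy} if $\|a_i\|_M^2>20\nu$. When $R=\emptyset$, $g_i$ is the usual residual correlation of forward selection.

A \emph{sketch} consists of an accuracy $\eta\in\{1/9,\eta_0\}$, a multiple $\gamma$ of $\eta/3$, a vector $v^\circ\in\mathcal N(k,q)$ supported in $J$ with $k\in\mathbb N$, and a sum $\theta^\circ=\frac{\eta}{60\nu}\sum_{l=1}^{q'}\pm a_{i_l}$. It determines the vector
\begin{equation}\label{sketch}
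\widehat z_i:=\frac{\gamma g_i}{\|g\|_\infty}-(Ev^\circ)_i+\Big\langle a_i,\ \sum_{j\in J}v_j^\circ\widetilde a_j+\theta^\circ\Big\rangle_M,\qquad i\in J,
\end{equation}
where $0/0=0$. Advice is measured in \emph{words}, meaning integers of absolute value at most $p^{C_0}$ for a large constant $C_0$. A sketch takes $q+q'+O(1)$ words. Each instruction carries the number of the round in which it applies, so a round without an instruction costs nothing.

\begin{algo}[Forward selection with advice]\label{alg1}\

\noindent\textbf{Initialization:} Set $T=R=\emptyset$. Ties go to the smallest index.

\noindent\textbf{while} $J\ne\emptyset$ and the advice does not say ``stop'', \textbf{do} the first step that applies:
\begin{enumerate}
\item If there is a heavy index, take the smallest one. Move it to $R$ if the advice says ``reject'', and to $T$ otherwise.
\item If the advice supplies a sketch, move $\{i\in J:|\widehat z_i|>3/8\}$ to $T$.
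\item Move an index that maximizes $|g_i|$ to $T$.
\end{enumerate}
\textbf{end while}

\noindent\textbf{Completion:} If no advice is left, output $T$. Otherwise read a sketch $\widehat z$, vectors $w^\circ,u^\circ\in\mathcal N(8s,\lceil256d\ell/\eta_0^2\rceil)$, a threshold $\varpi\in\{\frac14,1+\frac\epsilon2,\infty\}$ and an integer $m\ge0$. Put
\begin{gather*}
\widehat z'=\widehat z-(Ew^\circ)_J,\qquad T'=T\cup\{i\in J:|\widehat z_i'|>\varpi\},\qquad J'=J\setminus T',\\
\widehat e=(Eu^\circ)_{J'},\qquad\widehat\zeta=\widehat z'_{J'}+\widehat e .
\end{gather*}
Compute an $m$-sparse $u\in\mathbb R^{J'}$ by the procedure of Lemma~\ref{lem-round}, and output $T'\cup\supp(u)$.
\end{algo}

A run is discarded if its advice is malformed, if it exceeds $p$ rounds, or if the completion fails. Let $\mathcal L(s,\epsilon)$ be the list of outputs over all advice strings of at most $C_1\epsilon^{-2}d\ell$ words, where $C_1$ is a large constant.

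\begin{remark}
\textbf{(a)} The interference $Ev$ caused by $k$ coefficients of comparable size can be described by sampling about $k^2\mu^2\ell$ of them. The difficulty is that the coefficients may occupy $s$ unrelated scales, and projecting out nearly dependent columns can destroy the incoherence of the others. Step~1 repairs this damage with $O(d\ell)$ rejections in total. After the repair, each predictor costs $O(\nu\ell)$ words on average. This is far less than one word when $\mu\ll(s\ell)^{-1/2}$.

\textbf{(b)} Several ingredients are known. The sampling is Maurey's \citep{Pis81}, and the use of perceptron updates for covering follows \citet{Zha02}. Enumerating samples and then solving a linear program is the method of \citet{AKK99}; see also \citet{Bar18}. The numbers $\|a_i\|_M^2/\nu$ are ridge leverage scores, which we control by a determinant as in \citet{CMP16}. The statistics $g_i$ resemble the debiasing scores of \citet{ZZ14}, and the rounding is the pipage method of \citet{AS04}.
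\end{remark}

\subsection{Branching multi-stage convex relaxation}

Now let $W$ be any symmetric matrix, possibly indefinite, and let $\xi$ be any vector. Suppose that we are given $\Sigma_0\succeq\kappa I$ with $0<\kappa\le1$, and that $H:=W-\Sigma_0$ satisfies $\|H\|_{\max}\le\mu$ with $\mu>0$. The best such $\Sigma_0$ solves \eqref{calib} with $\widehat\Sigma=W$ and $\widehat\epsilon=\kappa$.

\begin{algo}[Branching multi-stage convex relaxation]\label{alg2}\

\noindent\textbf{Initialization:} Given $s$ and $t,R_0>0$, set $\bar t=12t/\kappa$, $q=\lceil(72s\mu/\kappa)^2\ell\rceil$, $\delta=R_0$ and $\mathcal B=\{0\}$.

\noindent\textbf{while} $\delta\ge\bar t$ \textbf{do}
\begin{enumerate}
\item Set $\eta=\kappa\delta/(12\sqrt s)$. For every $\beta\in\mathcal B$ and $v^\circ\in\mathcal N(3\sqrt s\delta,q)$, compute the minimizer $\beta^+$ over $x\in\mathbb R^p$ of
\[
\tfrac12x\tp\Sigma_0x-\langle\xi-H(\beta+v^\circ),x\rangle+\sum_j\big(2\eta+t\,\mathbb I\{|\beta_j|\le\bar t\}\big)|x_j| .
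\]
\item Replace $\mathcal B$ by the set of these minimizers, and $\delta$ by $\delta/2$.
\end{enumerate}
\textbf{end while}
\end{algo}

The \emph{iterates} are all vectors that ever belong to $\mathcal B$. The reweighting and its contraction argument follow \citet{Zha13} and \citet{TPB18}. The addition here is the guessed correction $Hv^\circ$.

\section{Theoretical guarantees for the algorithms}\label{sec4}

\subsection{Incoherent designs}

We count arithmetic operations and comparisons once $W$ and $\xi$ have been formed. For rational data, all numbers in Algorithm~\ref{alg1} have polynomial bit length, since each round recomputes them from the data by Gaussian elimination. Its bounds therefore also hold on a Turing machine, up to a polynomial factor in the input length.

\begin{theorem}\label{thm-list}
Under Assumption~\ref{ass-coh}, for every $\psi$, $s$ and $\epsilon\in(0,1]$, the size of $\mathcal L(s,\epsilon)$ and the cost of computing it are at most
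\begin{equation}\label{cost}
p^{\,C\epsilon^{-2}(1+s^2\mu^2)\ell}.
\end{equation}
The list contains the support of every LS fit $b$ with $\|b\|_0\le s$ and
\begin{equation}\label{gap}
|b_j|\ge(1+\epsilon)\|\rho(b)\|_\infty\qquad\text{for all }j\in\supp(b).
\end{equation}
In particular, $\mathcal L(s,1)$ contains the support of every $s$-sparse solution of $\Phi\beta=\psi$.
\end{theorem}

By \eqref{opt}, every minimizer of $F_\lambda$ satisfies \eqref{gap} with $\epsilon=0$. Hence \eqref{prob} is solved exactly as soon as it has an $s$-sparse minimizer whose nonzero entries are at least $(1+\epsilon)\sqrt{2\lambda}$ in absolute value. Our main result needs no such gap.

\begin{theorem}\label{thm-approx}
Under Assumption~\ref{ass-coh}, for every $\psi$, $s$ and $\epsilon\in(0,1]$, the list $\mathcal L(s,\epsilon)$ contains a set $\widehat S$ with
\begin{equation}\label{bicrit}
|\widehat S|\le(1+\epsilon)s\qquad\text{and}\qquad f_{\widehat S}\le\min_{\|\beta\|_0\le s}f(\beta).
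\end{equation}
Consequently, for every $\lambda>0$ one can compute, at the cost \eqref{cost}, a vector $\widehat\beta$ with
\begin{equation}\label{scheme}
F_\lambda(\widehat\beta)\le\min_{\|\beta\|_0\le s}\big\{f(\beta)+(1+\epsilon)\lambda\|\beta\|_0\big\}.
\end{equation}
\end{theorem}

\begin{remark}
The slack in \eqref{bicrit} cannot be removed, however small $\mu$ is. Let $\xi$ be the vector of ones and $W=I+\mu\Gamma$, where $\Gamma$ is the adjacency matrix of a graph and $\mu\le p^{-4}$. A set $S$ that spans $m$ edges has $\xi_S\tp W_{SS}^{-1}\xi_S\le|S|-2\mu m+2\mu^2|S|^3$, and the value is exactly $|S|$ if $m=0$. So exact best subset selection finds an independent set of size $s$ whenever there is one.
\end{remark}

\subsection{Correlated designs}

\begin{theorem}\label{thm-corr}
Algorithm~\ref{alg2} has at most $p^{\,C(1+s^2\mu^2/\kappa^2)\ell\ln(2+R_0/t)}$ iterates. Let $b$ satisfy $\|b\|_0\le s$, $\|b\|\le R_0$ and $\|\xi-Wb\|_\infty\le t$.
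\begin{itemize}
\item[(a)] Some iterate $\beta$ has $\|\beta-b\|\le12\sqrt s\,t/\kappa$ and $\|\beta-b\|_1\le36st/\kappa$.
\item[(b)] If $\xi-Wb$ vanishes on $\supp(b)$ and $|b_j|\ge24t/\kappa$ there, then some iterate has $\{j:|\beta_j|>\bar t\}=\supp(b)$.
\item[(c)] If $W$ and $\xi$ come from \eqref{prob}, all $W_{jj}\le1$ and $t=\sqrt{2\lambda}$, then $O(s/\kappa)$ Frank--Wolfe steps per iterate yield a $\widehat\beta$ with $F_\lambda(\widehat\beta)\le f(b)+C\lambda s/\kappa$.
\end{itemize}
\end{theorem}

\begin{remark}
For corrupted data, take $(W,\xi)=(\widehat\Sigma,\widehat\xi)$. If the population covariance satisfies $\Sigma_x\succeq\kappa I$, then solving \eqref{calib} with $\widehat\epsilon=\kappa$ gives $\mu\le\|\widehat\Sigma-\Sigma_x\|_{\max}$. Parts (a) and (b) then parallel the error bound and the sign consistency theorem of \citet{TPB18}, with no upper limit on $s\mu/\kappa$. They differ in two respects. The reference matrix must be positive definite, which is more than a restricted eigenvalue condition. They also concern only some iterate, because $b$ need not be identifiable.
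\end{remark}

\section{A matching lower bound}\label{sec5}

The following assumption is a consequence of the randomized exponential time hypothesis and the sparsification lemma of \citet{IPZ01}.

\begin{assumption}\label{ass-eth}
No bounded-error randomized algorithm decides 3SAT with $n_0$ clauses in time $2^{o(n_0)}$.
\end{assumption}

\begin{theorem}\label{thm-lower}
Let Assumption~\ref{ass-eth} hold, and fix $\alpha\in[1/2,1)$, $\delta>0$ and $K\ge1$. Consider rational inputs with $p\le C_Ks$ that satisfy Assumption~\ref{ass-coh} with $\mu=s^{-\alpha}$. No bounded-error randomized algorithm whose running time is $\exp(s^{2-2\alpha-\delta})$ times a polynomial in the input length can distinguish the following cases.
\begin{itemize}
\item[] \emph{Yes:} $\psi=\Phi b$ for some $b$ with $\|b\|_0\le s$ and $\|b\|\le p^3$.
\item[] \emph{No:} $\|\psi-\Phi\beta\|\ge1$ whenever $\|\beta\|_0\le Ks$.
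\end{itemize}
\end{theorem}

On these inputs, Theorem~\ref{thm-list} distinguishes the two cases in time $\exp(s^{2-2\alpha+o(1)})$ times a polynomial. The exponent is therefore determined for every $\alpha\in[1/2,1)$.

\begin{remark}
\textbf{(a)} Let $\lambda=1/(4Ks)$. In the Yes case, $\min F_\lambda\le\lambda s$ and all minimizers are $s$-sparse. In the No case, $\min F_\lambda>K\lambda s$. So the lower bound applies to every constant-factor approximation of \eqref{prob}. It persists for the positive definite matrices that calibration produces. Indeed, appending the rows $p^{-5}I$ to $\Phi$ and zeros to $\psi$ does not increase the coherence, and raises $f(b)$ by at most $p^{-4}$.

\textbf{(b)} The reduction runs in randomized polynomial time. It thus gives NP-hardness under randomized reductions at the coherence levels for which \citet{Civ17} used the unique games conjecture. The instances are worst-case designs, and are not drawn from an error-in-variables model.
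\end{remark}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A}

\subsection*{A.1. The proof of Theorem \ref{thm-list}}

We need four lemmas. The first is Maurey's argument.

\begin{lemma}\label{lem-maurey}
Let $H$ be a $p\times p$ matrix with $\|H\|_{\max}\le\mu$, and let $\|v\|_1\le k$. For $j\in\supp(v)$, let $h_j$ be vectors of norm at most $\varrho$ in an inner product space. For every $q\in\mathbb N$, some $v^\circ\in\mathcal N(k,q)$ supported in $\supp(v)$ satisfies
\[
\|H(v-v^\circ)\|_\infty\le2k\mu\sqrt{\ell/q},\qquad\Big\|\sum_j(v_j-v_j^\circ)h_j\Big\|\le2k\varrho/\sqrt q .
\]
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_q$ be independent, equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|/k$ and to $0$ with the remaining probability. Then $v^\circ=\frac kq\sum_lY_l$ has mean $v$. By Hoeffding's inequality, the first bound fails with probability at most $2pe^{-2\ell}\le1/4$. The square of the second norm has mean at most $k^2\varrho^2/q$, so the second bound fails with probability at most $1/4$.
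\end{proof}

\begin{lemma}\label{lem-reject}
Every state of Algorithm~\ref{alg1} with $|T|\le s$ has $|R|\le8d\ell$.
\end{lemma}

\begin{proof}
Let $\Delta:=\det(I+\nu^{-1}\Phi_R\tp P\Phi_R)=\det(I+\nu^{-1}BB\tp)$. Enlarging $T$ increases $P$ in the semidefinite order, so it cannot decrease $\Delta$. Rejecting a heavy index $i$ multiplies $\Delta$ by $1+\nu^{-1}\|a_i\|_M^2>21$. Hence $\ln\Delta\ge3|R|$.

Write $P=P_0+P_1$, where $P_0$ and $P_1$ are the spectral projectors of $\Phi_T\Phi_T\tp$ for $(0,1/2)$ and $[1/2,\infty)$. An eigenvalue of $W_{TT}$ below $1/2$ contributes at least $1/4$ to $\|E_{TT}\|_F^2\le d$, so $P_0$ has rank at most $4d$. Put $G_l:=\nu^{-1}\Phi_R\tp P_l\Phi_R$ for $l=0,1$. Then $\|G_0\|\le p/\nu\le p^2$. Since $P_1\preceq2\Phi_T\Phi_T\tp$ and $T\cap R=\emptyset$,
\[
\tr G_1\le2\nu^{-1}\|W_{TR}\|_F^2\le2\nu^{-1}s\mu^2|R|=2|R| .
\]
By the concavity of $\ln\det$,
\[
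\ln\Delta\le\ln\det(I+G_0)+\tr G_1\le4d\ln(1+p^2)+2|R|\le8d\ell+2|R| .
\]
The two bounds on $\ln\Delta$ give the claim.
\end{proof}

For the next two lemmas, fix an LS fit $b$ with support $S$ and $|S|\le s$. Put $\rho:=\rho(b)$ and $t:=\|\rho\|_\infty$. Call a state reached by Algorithm~\ref{alg1} \emph{good} if $T\subseteq S$, $R\cap S=\emptyset$, and no index is heavy. In a good state, write
\[
v:=b_J,\qquad z:=v+\rho_J .
\]
Thus $z_i=b_i$ for $i\in J\cap S$, and $|z_i|\le t$ for $i\in J\setminus S$.

\begin{lemma}\label{lem-sketch}
Consider a good state. Let $\omega>0$ and the integer $k\in[1,4s]$ satisfy $t\le\omega$ and $\|v\|_1\le k\omega$. Put $\chi:=\ell(k\nu+dt^2/\omega^2)$.
\begin{itemize}
\item[(a)] $\|g-z\|_\infty\le(37\chi+13\sqrt\chi)\,\omega$.
\item[(b)] For $\eta\in\{1/9,\eta_0\}$, some sketch of $O(1+\chi/\eta^2)$ words has $\|\widehat z-z/\omega\|_\infty\le\eta$.
\end{itemize}
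\end{lemma}

\begin{proof}
The algorithm is invariant under positive scaling of $\psi$, so we may take $\omega=1$. The definition of $M$ gives $a_i-Bc_i=Ma_i$. Hence $Ma_i$ lies in the range of $\Phi_T$, and
\[
(I-P)(\phi_i-\Phi_Rc_i)=\phi_i-\Phi_Rc_i-Ma_i .
\]
This vector is orthogonal to the columns of $\Phi_T$. Write $\psi=\Phi b_T+\Phi v+r$. Then $\Phi\tp r=\rho$, and $Pr=0$ because $T\subseteq S$. Taking inner products,
\[
g_i=\sum_{j\in J}v_j\big(W_{ij}-c_i\tp W_{Rj}-\langle a_i,a_j\rangle_M\big)+\rho_i-c_i\tp\rho_R .
\]
Since $c_i\tp x=\langle a_i,\nu^{-1}Bx\rangle_M$ for every $x\in\mathbb R^R$, this reads
\begin{equation}\label{identity}
g_i=z_i+(Ev)_i-\Big\langle a_i,\ \sum_{j\in J}v_j\widetilde a_j+\nu^{-1}B\rho_R\Big\rangle_M .
\end{equation}
From $B\tp MB\preceq\nu I$ we get $\|\nu^{-1}Bx\|_M\le\nu^{-1/2}\|x\|$. Lemma~\ref{lem-reject} and $d\mu^2=\nu^2$ now give, for $j\in J$,
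\begin{equation}\label{norms}
\begin{gathered}
\|a_j\|_M\le\sqrt{20\nu},\qquad\|\widetilde a_j\|_M\le\sqrt{20\nu}+\sqrt{8\nu\ell}\le8\sqrt{\nu\ell},\\
\|\nu^{-1}B\rho_R\|_M\le t\sqrt{8d\ell/\nu}.
\end{gathered}
\end{equation}
Therefore $|g_i-z_i|\le k\mu+36k\nu\sqrt\ell+13t\sqrt{d\ell}$. As $\mu\le\nu$ and $\ell\ge1$, this proves (a).

For (b), apply Lemma~\ref{lem-maurey} with $H=E$, $h_j=\widetilde a_j$ and $q=\lceil144k\nu\ell/\eta^2\rceil$. Since $k^2\mu^2\le4k\nu$, we get $\|E(v-v^\circ)\|_\infty\le\eta/3$. By \eqref{norms}, the vector
\[
\theta:=\sum_j(v_j-v_j^\circ)\widetilde a_j+\nu^{-1}B\rho_R
\]
satisfies $\|\theta\|_M^2\le4k+16t^2d\ell/\nu$.

Start from $\theta^\circ=0$. While some $i\in J$ has $|\langle a_i,\theta-\theta^\circ\rangle_M|>\eta/3$, add $\pm\frac\eta{60\nu}a_i$ to $\theta^\circ$, with the sign of that inner product. Each addition lowers $\|\theta-\theta^\circ\|_M^2$ by at least $\eta^2/(180\nu)$. The process therefore stops after $q'=O(\chi/\eta^2)$ additions.

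Let $\gamma$ be the multiple of $\eta/3$ nearest to $\|g\|_\infty$. Comparing \eqref{sketch} with \eqref{identity} gives $\|\widehat z-z\|_\infty\le\eta$. All integers in the sketch are at most $p^{O(1)}$, by (a) and $1/\eta_0\le1/\mu\le p$.
\end{proof}

\begin{lemma}\label{lem-loop}
Some advice of $O(d\ell)$ words makes the loop of Algorithm~\ref{alg1} end in a good state with $\|v\|_\infty\le4t$.
\end{lemma}

\begin{proof}
We maintain $T\subseteq S$ and $R\cap S=\emptyset$. In Step~1, the advice says ``reject'' exactly when the heavy index is outside $S$. By Lemma~\ref{lem-reject}, these instructions take $O(d\ell)$ words.

In a good state, put $\omega:=\|v\|_\infty$. If $\omega\le4t$, the advice says ``stop''. Otherwise put $k:=\lceil\|v\|_1/\omega\rceil$, and let $\chi$ be as in Lemma~\ref{lem-sketch}.

If $\chi\le10^{-4}$, we give no instruction. Lemma~\ref{lem-sketch}(a) yields $\|g-z\|_\infty<\omega/4$. So $|g_i|<\omega/2$ outside $S$, while $\|g\|_\infty>3\omega/4$. Step~3 therefore selects an index of $S$.

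If $\chi>10^{-4}$, we supply the sketch of Lemma~\ref{lem-sketch}(b) with $\eta=1/9$, which takes $O(\chi)$ words. Since $\frac14+\frac19<\frac38<\frac12-\frac19$, Step~2 selects only indices of $S$, and it selects every $j$ with $|v_j|\ge\omega/2$.

Each round shrinks $J$, so there are at most $p$ rounds. It remains to sum $\chi$ over the rounds that use a sketch. Between two such rounds, $\omega$ decreases by a factor of at least $2$. Since $\omega>4t$, we have $\sum t^2/\omega^2\le1$. An index $j$ contributes to $\|v\|_1$ only while $\omega\ge|b_j|$, so
\[
\sum k\le2\sum\frac{\|v\|_1}{\omega}\le2\sum_{j\in S}\ \sum_{\omega\ge|b_j|}\frac{|b_j|}\omega\le4s .
\]
Hence $\sum\chi\le\ell(4s\nu+d)=5d\ell$.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm-list}:}
Replacing $\mu$ by $\max(\mu,1/s)$ changes $1+s^2\mu^2$ by a factor of at most $2$. If $\mu>\eta_0$, then $s=O(d/\epsilon^2)$, and the exhaustive list obeys \eqref{cost}. Otherwise there are $p^{O(d\ell/\epsilon^2)}$ advice strings, and each run takes polynomially many operations.

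Let $b$ satisfy \eqref{gap}, and use the advice of Lemma~\ref{lem-loop}. If $v=0$, which is the case when $t=0$, then $T=S$. Otherwise apply Lemma~\ref{lem-sketch}(b) with $\omega=t$, $k=4s$ and $\eta=\eta_0$, so that $\chi=5d\ell$. Take $w^\circ=u^\circ=0$, $m=0$ and $\varpi=1+\epsilon/2$. Since $\eta_0<\epsilon/2$, the output is $S$. \qed

\subsection*{A.2. The proof of Theorem \ref{thm-approx}}

In the next lemma, all vectors and matrices are restricted to the index set $J'$.

\begin{lemma}\label{lem-round}
Let $1/p\le\mu\le\eta_0$, let $\widehat\zeta$ and $\widehat e$ have entries of size $p^{O(1)}$, and put $\widehat Q(u):=\frac12u\tp Wu-\widehat\zeta\tp u$. Suppose that some unknown $u^*$ satisfies
\[
\|u^*\|_0\le m,\qquad\|u^*\|_\infty\le4,\qquad\|Eu^*-\widehat e\|_\infty\le\eta_0 .
\]
Then $p^{O(1)}$ operations suffice to find $u$ with $\|u\|_0\le m$, $\|u\|_\infty\le4$ and $\widehat Q(u)\le\widehat Q(u^*)+15\eta_0m$.
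\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Otherwise consider minimizing the convex function
\[
\Psi(u,x):=\sum_i\frac{u_i^2}{2x_i}+\big(\tfrac12\widehat e-\widehat\zeta\big)\tp u
\]
subject to $0\le x_i\le1$, $\sum_ix_i\le m$, $|u_i|\le4x_i$ and $\|Eu-\widehat e\|_\infty\le\eta_0$. The vector $u^*$, together with the indicator of its support, is feasible. Its value is at most $\widehat Q(u^*)+2\eta_0m$, because $\|u^*\|_1\le4m$.

Replace $u_i^2/(2x_i)=\max_{|a|\le4}(au_i-a^2x_i/2)$ by the maximum over a grid of $p^{O(1)}$ points. Round the data to $O(\ell)$ bits, and relax $\eta_0$ to $3\eta_0/2$ in the last constraint. Linear programming then gives a pair $(\bar u,\bar x)$ that satisfies the original constraints with $2\eta_0$ in place of $\eta_0$, and has $\Psi(\bar u,\bar x)\le\widehat Q(u^*)+3\eta_0m$.

Put $h_i:=\bar u_i/\bar x_i\in[-4,4]$, and define the multilinear function
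\[
G(x):=\sum_ix_i\big(\tfrac12W_{ii}h_i^2-\widehat\zeta_ih_i\big)+\sum_{i<j}W_{ij}h_ih_jx_ix_j .
\]
At a binary point, $G(x)=\widehat Q(h\circ x)$, where $\circ$ is the entrywise product. Since $E_{ii}\le0$,
\[
G(\bar x)\le\sum_i\frac{\bar u_i^2}{2\bar x_i}+\tfrac12\bar u\tp E\bar u-\widehat\zeta\tp\bar u\le\Psi(\bar u,\bar x)+4\eta_0m .
\]
Since $|W_{ij}h_ih_j|\le16\mu$ for $i\ne j$, the function $G(x)+8\mu\sum_ix_i(1-x_i)$ is concave along every direction $e_i-e_j$ and $e_i$. While two coordinates are fractional, move along $e_i-e_j$ to the better endpoint in the cube. If one fractional coordinate remains, round it to the better side. This preserves $\sum_ix_i\le m$, because $m$ is an integer. The final binary $x$ has
\[
G(x)\le G(\bar x)+8\mu m\le\widehat Q(u^*)+15\eta_0m .
\]
Take $u=h\circ x$.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm-approx}:}
We may assume $1/s\le\mu\le\eta_0$, so that $\epsilon s\ge1$. Let $b$ minimize $f$ over $s$-sparse vectors. It is an LS fit, so we can use the notation of A.1 and the advice of Lemma~\ref{lem-loop}. If $v=0$, the output $T=S$ satisfies \eqref{bicrit}. Otherwise $t>0$, and we scale $\psi$ so that $t=1$.

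Choose $i\notin S$ with $|\rho_i|=1$, and let $j\in S$. By \eqref{step}, deleting $j$ raises $f$ by at most $b_j^2/2$, and then adding $i$ lowers it by at least $(\rho_i+W_{ij}b_j)^2/2$. Optimality gives $|b_j|\ge|\rho_i+W_{ij}b_j|\ge1-|b_j|$. Thus
\begin{equation}\label{range}
\tfrac12\le|b_j|\le4\qquad\text{for }j\in S\cap J.
\end{equation}

We next improve $b$ slightly, to gain room for the rounding error. Start from $b'=b$. A \emph{move} picks $i\in J$ with $|\rho_i(b')|>1/8$ and adds $\frac18\operatorname{sign}(\rho_i(b'))$ to $b_i'$, provided that the result lies in $[-4,4]$. Make moves until none is available or $\lfloor\epsilon s\rfloor$ have been made. Let $k$ be their number, and $U$ the set of indices that were moved. By \eqref{step},
\begin{equation}\label{gain}
f(b')\le f(b)-k/128 .
\end{equation}

Put $w:=b'-b$ and $z':=b_J'+\rho(b')_J=z-(Ew)_J$. Supply the sketch of Lemma~\ref{lem-sketch}(b) with $\omega=1$, accuracy $\eta_0$ and $\chi=5d\ell$. By Lemma~\ref{lem-maurey}, choose $w^\circ$ with $\|E(w-w^\circ)\|_\infty\le\eta_0$. Then $\|\widehat z'-z'\|_\infty\le2\eta_0$. We choose $\varpi$ according to two cases. In both, we set $u^*:=b'_{J'}$ and $m:=\|u^*\|_0$.

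\emph{Case 1: $k=\lfloor\epsilon s\rfloor$.} Take $\varpi=\infty$. Then $T'=T$ and $m\le2s\le4k/\epsilon$.

\emph{Case 2: $k<\lfloor\epsilon s\rfloor$.} Now no move is available. For $i\in J\setminus(S\cup U)$ we have $b_i'=0$, and hence $|z_i'|\le1/8$. For $j\in(J\cap S)\setminus U$, either $|\rho_j(b')|\le1/8$ or $\rho_j(b')$ has the sign of $b_j$. Hence $|z_j'|\ge3/8$ by \eqref{range}. Take $\varpi=1/4$. Then $S\setminus U\subseteq T'\subseteq S\cup U$, so $\supp(u^*)\subseteq U$ and $m\le k$.

In both cases $m\le4k/\epsilon$, and $|T'|+m\le|S\cup U|\le(1+\epsilon)s$.

By Lemma~\ref{lem-maurey}, choose $u^\circ$ with $\|E(u^*-u^\circ)\|_\infty\le\eta_0$. Put $\zeta:=z'_{J'}+(Eu^*)_{J'}$ and $Q(u):=\frac12u\tp Wu-\zeta\tp u$ for $u\in\mathbb R^{J'}$. The gradient of $Q$ at $u^*$ is $-\rho(b')_{J'}$, and $b'=b'_{T'}+u^*$. Therefore
\[
f(b'_{T'}+u)-f(b')=Q(u)-Q(u^*)\qquad\text{for all }u\in\mathbb R^{J'}.
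\]
Let $u$ be the vector given by Lemma~\ref{lem-round}. Since $\|\widehat\zeta-\zeta\|_\infty\le3\eta_0$ and $\|u-u^*\|_1\le8m$,
\[
Q(u)-Q(u^*)\le39\eta_0m\le156\eta_0k/\epsilon\le k/128 .
\]
With \eqref{gain}, this gives $f(b'_{T'}+u)\le f(b)$. So the output $T'\cup\supp(u)$ satisfies \eqref{bicrit}. The advice has $O(d\ell/\epsilon^2)$ words in total.

For \eqref{scheme}, minimize $f$ on each set in $\mathcal L(1,\epsilon)\cup\dots\cup\mathcal L(s,\epsilon)\cup\{\emptyset\}$, and return the vector with the smallest $F_\lambda$. \qed

\subsection*{A.3. The proof of Theorem \ref{thm-corr}}

Put $S:=\supp(b)$, $\rho:=\xi-Wb$ and $S_0:=\{j\in S:|b_j|<2\bar t\text{ or }\rho_j\ne0\}$.

\begin{lemma}\label{lem-stage}
Suppose that $\|\beta-b\|\le\delta$, $\|\beta-b\|_1\le3\sqrt s\delta$ and $\delta\ge\bar t\sqrt{|S_0|}$. Then one of the vectors $\beta^+$ computed from $\beta$ satisfies the first two inequalities with $\delta/2$ in place of $\delta$.
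\end{lemma}

\begin{proof}
By Lemma~\ref{lem-maurey} and the choice of $q$, some $v^\circ$ makes $r:=H(b-\beta-v^\circ)$ satisfy $\|r\|_\infty\le\eta$. Note that $\xi-H(\beta+v^\circ)-\Sigma_0b=\rho+r$. Put $h:=\beta^+-b$. The optimality condition gives subgradients $\varsigma_j\in\partial|\beta_j^+|$ with
\[
h\tp\Sigma_0h=\sum_j\Big(\rho_j+r_j-\big(2\eta+t\,\mathbb I\{|\beta_j|\le\bar t\}\big)\varsigma_j\Big)h_j .
\]
For $j\notin S$ we have $\varsigma_jh_j=|h_j|$, so the summand is at most $(t\,\mathbb I\{|\beta_j|>\bar t\}-\eta)|h_j|$. For $j\in S\setminus S_0$, it is at most $(3\eta+t\,\mathbb I\{|\beta_j|\le\bar t\})|h_j|$. In both cases the indicator is at most $|\beta_j-b_j|/\bar t$. For $j\in S_0$, the summand is at most $(3\eta+2t)|h_j|$. The Cauchy--Schwarz inequality now gives
\[
\kappa\|h\|^2+\eta\|h_{S^c}\|_1\le\Big(3\eta\sqrt s+\frac{t\delta}{\bar t}+2t\sqrt{|S_0|}\Big)\|h\|\le\frac{\kappa\delta}2\|h\| .
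\]
Hence $\|h\|\le\delta/2$ and $\|h_{S^c}\|_1\le\kappa\delta^2/(16\eta)=\frac34\sqrt s\delta$. It follows that $\|h\|_1\le\frac54\sqrt s\delta$.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm-corr}:}
There are $O(\ln(2+R_0/t))$ stages, and each multiplies $|\mathcal B|$ by at most $(2p+1)^q$. The two bounds of Lemma~\ref{lem-stage} hold for $\beta=0$ and $\delta=R_0$. They propagate up to the first stage with $\delta<\bar t\sqrt s$, which gives (a). In (b), $S_0=\emptyset$, so they propagate until $\delta<\bar t$. Thresholding at $\bar t$ then returns $S$.

For (c), let $\beta'$ keep the $s$ largest entries in absolute value of the iterate in (a). Then $\|\beta'-b\|_1\le2\|\beta-b\|_1\le r_0:=72st/\kappa$. On the $\ell_1$-ball of radius $r_0$ about $\beta'$, the curvature constant of $f$ is at most $4r_0^2$. By Theorem~1 of \citet{Jag13}, $N$ Frank--Wolfe steps on this ball give a point with $f\le f(b)+8r_0^2/N$, and this point has at most $s+N$ nonzero entries. Take $N=\lceil r_0/t\rceil$, do this for every iterate, and return the point with the smallest $F_\lambda$. \qed

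\subsection*{A.4. The proof of Theorem \ref{thm-lower}}

A label cover instance is a bipartite multigraph with at most $L$ labels on each side. Each edge $e=(v,v')$ carries a partial map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$.

We use the theorem of \citet{MR10}. For every fixed $\gamma>0$, a 3SAT formula with $n_0$ clauses can be mapped in polynomial time to a label cover instance with at most $n_0^{1+o(1)}$ edges and $L=L(\gamma)$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction $\gamma$ can be satisfied. The passage to linear equations in the next lemma follows \citet{ABSS97}.

\begin{lemma}\label{lem-affine}
Fix $K\ge1$. In polynomial time one can either refute a formula with $n_0$ clauses, or construct an integer $k=n_0^{1+o(1)}$ and a nonempty rational affine space $\mathcal U\subseteq\mathbb R^m$ with the following properties. Here $L\ge2$ depends only on $K$, and $m\in[Lk,2Lk]$ is a power of $2$.
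\begin{itemize}
\item[(i)] If the formula is satisfiable, $\mathcal U$ contains a binary vector with $k$ ones.
\item[(ii)] Otherwise every vector in $\mathcal U$ has at least $4Kk$ entries of absolute value at least $L^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\gamma=1/(4K)$, and let $k$ be the number of edges. By repeating all edges, we may assume $k\ge n_0$. Introduce variables $x_{v,a}$ and $x'_{v',c}$ for the left and right labels. Impose
\[
\sum_cx'_{v',c}=1,\qquad\sum_{a\in\pi_e^{-1}(c)}x_{v,a}=x'_{v',c}
\]
for all right vertices $v'$, edges $e=(v,v')$ and right labels $c$. Map each solution to the vector that lists $(x_{v,a})_a$ once for every edge at $v$, padded with zeros. Let $\mathcal U$ be the image. A labeling that satisfies all edges gives (i). In particular, an empty $\mathcal U$ refutes the formula.

Given any solution, let $\mathcal A_v:=\{a:|x_{v,a}|\ge L^{-2}\}$. Give each $v'$ a label $c$ with $|x'_{v',c}|\ge1/L$. For each edge $e=(v,v')$, some $a\in\mathcal A_v$ has $\pi_e(a)=c$. Label each $v$ uniformly from $\mathcal A_v$. By Jensen's inequality, the expected fraction of satisfied edges is at least $k/\sum_{e=(v,v')}|\mathcal A_v|$. For an unsatisfiable formula this is at most $\gamma$, which proves (ii).
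\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm-lower}:}
We may assume that $n_0$ is large and $\delta<1$. Take $\mathcal U$ from Lemma~\ref{lem-affine}. Let $u_0$ be its point of least norm, and $\Pi$ the orthogonal projector onto $\mathcal U-u_0$. Both are rational. Let $N$ be the least power of $4$ with $N^{2-2\alpha}\ge m\ln^2m$. Then $N\ge m\ln^2m$, and $m$ divides $N$. Put $r:=\lceil N/k\rceil$ and $s:=3N$, so that $N\le kr\le2N$.

Let $H_m$ be the $m\times m$ Sylvester--Hadamard matrix, and let $D_1,\dots,D_{N/m}$ be diagonal matrices with independent random signs. Stack the matrices $H_mD_l/\sqrt N$ into an $N\times m$ matrix $G$. Then $G\tp G=I$, and the diagonal entries of $GG\tp$ equal $m/N$. Each off-diagonal entry is either zero or $1/N$ times a sum of $m$ independent signs. By Hoeffding's inequality, with probability at least $1-1/N$ all of them are at most $\sqrt{6m\ln N}/N$ in absolute value.

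Let the superscript $(r)$ denote $r$ stacked copies, and define
\[
\Phi:=\begin{pmatrix}I_{mr}&-N^{-2}\,\Pi^{(r)}G\tp\\0&I_N-GG\tp\end{pmatrix},\qquad\psi:=\begin{pmatrix}u_0^{(r)}\\0\end{pmatrix}.
\]
Here $s\le p=mr+N\le(4L+1)N$. The upper right block has norm at most $N^{-3/2}$. So $\Phi\tp\Phi$ is within $2N^{-3/2}$ of $\operatorname{Diag}(I,I-GG\tp)$ in spectral norm. Since $\ln N=O_\alpha(\ln m)$, the coherence of $\Phi$ is at most
\[
\frac{6\sqrt{m\ln N}}N\le\frac{6\sqrt{\ln N}}{\ln m}\,N^{-\alpha}\le s^{-\alpha}.
\]
For $\beta=(\beta_1,\beta_2)$ we have
\[
\Phi\beta-\psi=\begin{pmatrix}\beta_1-\big(u_0+N^{-2}\Pi G\tp\beta_2\big)^{(r)}\\(I-GG\tp)\beta_2\end{pmatrix}.
\]

Suppose that the formula is satisfiable, and take the binary vector $u\in\mathcal U$ of Lemma~\ref{lem-affine}(i). Since $u=u_0+\Pi u$, the vector $b=(u^{(r)},N^2Gu)$ solves $\Phi b=\psi$. It has $\|b\|_0\le kr+N\le s$ and $\|b\|\le2N^{5/2}$.

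Suppose instead that the formula is unsatisfiable. For every $\beta_2$, the vector $u_0+N^{-2}\Pi G\tp\beta_2$ lies in $\mathcal U$. Its $r$ copies therefore have at least $4Kkr>Ks$ entries of absolute value at least $L^{-2}$. If $\|\beta\|_0\le Ks$, then $\beta_1$ vanishes at one of them, and $\|\Phi\beta-\psi\|\ge L^{-2}$.

Multiply $\psi$ by $L^2$, and rescale the columns by rational factors in $[1/2,2]$ so that Assumption~\ref{ass-coh} holds. This gives the Yes and No cases of the theorem. Finally, $2-2\alpha\le1$ implies
\[
s^{2-2\alpha-\delta}\le(s^{2-2\alpha})^{1-\delta}=n_0^{1-\delta+o(1)} .
\]
An algorithm as in the theorem would thus contradict Assumption~\ref{ass-eth}. \qed

\section*{Appendix B}

\subsection*{B.1. Clean data}

Theorem~\ref{thm-approx} delivers the prediction rate of the zero-norm estimator on every incoherent design, including designs whose restricted eigenvalues vanish.

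\begin{corollary}
In \eqref{model}, let $X$ have coherence at most $\mu$, let $\|\beta^*\|_0\le s$, and let $\varepsilon\sim N(0,\sigma^2I)$. With $p^{C(1+s^2\mu^2)\ell}$ operations, and without knowing $\sigma$, one can compute $\widehat\beta$ with $\|\widehat\beta\|_0\le2s$ such that, with probability at least $1-p^{-2}$,
\[
\frac1n\|X(\widehat\beta-\beta^*)\|^2\le\frac{144\sigma^2s\ell}n .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm-approx} with $\epsilon=1$ gives a $2s$-sparse $\widehat\beta$ with $\|y-X\widehat\beta\|\le\|\varepsilon\|$. Expanding the square gives $\|X(\widehat\beta-\beta^*)\|\le2\|P_S\varepsilon\|$, where $P_S$ projects onto the range of $X_S$ for some set $S$ of size $k=\min(3s,p)$. Since $\mathbb P(\chi_k^2>x)\le2^{k/2}e^{-x/4}$, a union bound over such sets gives $\max_S\|P_S\varepsilon\|^2\le12\sigma^2k\ell$ with the stated probability.
\end{proof}

\subsection*{B.2. Additive errors}

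The last result concerns the Gaussian model in Examples~1 and~2 of \citet{TPB18}. It is a statement about computing their estimator, and makes no claim about its statistical error.

\begin{corollary}
Let $p\ge n$ and $Z=X+A$, where the rows of $X$ and $A$ are independent $N(0,I)$ and $N(0,\tau^2I)$ vectors. Let $\widetilde\Sigma$ be the Frobenius calibration of $\widehat\Sigma=Z\tp Z/n-\tau^2I$ with $0<\widehat\epsilon\le1$. With probability at least $1-C_\tau/p$, the coherence of $\widetilde Z$ is at most $C_\tau\sqrt{\ell/n}$. On this event, the guarantee \eqref{scheme} for problem \eqref{cazn} costs at most $p^{\,C_\tau\epsilon^{-2}(1+s^2\ell/n)\ell}$ operations.
\end{corollary}

\begin{proof}
We may assume that $n/\ell$ exceeds a large constant depending on $\tau$, since coherence is at most $1$. The calibration replaces each eigenvalue $\theta$ of $\widehat\Sigma$ by $\max(\theta,\widehat\epsilon)$. With probability at least $1-C_\tau/p$, we have $\|Z\|^2\le9(1+\tau^2)p$ and $\tr\widehat\Sigma\ge p/2$. The diagonal matrix $\Lambda$ of eigenvalues of $\widetilde\Sigma$ then satisfies $\|\Lambda\|/\tr\Lambda\le18(1+\tau^2)/n$.

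The law of $\widetilde\Sigma$ is orthogonally invariant. Given $\Lambda$ and a fixed unit vector $u$, the variable $u\tp\widetilde\Sigma u$ is therefore distributed as $\zeta\tp\Lambda\zeta/\|\zeta\|^2$ with $\zeta\sim N(0,I)$. By Bernstein's inequality, it lies within a factor $1\pm C_\tau\sqrt{\ell/n}$ of $\tr\Lambda/p$ with probability at least $1-p^{-3}$. Applying this to all $e_i$ and $(e_i+e_j)/\sqrt2$ bounds the coherence. Theorem~\ref{thm-approx} gives the cost.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abo Khamis et al.(2014)]{AGNR14} Abo Khamis, M., Gilbert, A. C., Ngo, H. Q. and Rudra, A. (2014). Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190.

\bibitem[Ageev and Sviridenko(2004)]{AS04} Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} \textbf{8}.

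\bibitem[Arora et al.(1997)]{ABSS97} Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} \textbf{54}.

\bibitem[Arora et al.(1999)]{AKK99} Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} \textbf{58}.

\bibitem[Barman(2018)]{Bar18} Barman, S. (2018). Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. \emph{SIAM J. Comput.} \textbf{47}.

\bibitem[Cand\`es and Plan(2009)]{CP09} Cand\`es, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. \emph{Ann. Statist.} \textbf{37}.

\bibitem[\c{C}ivril(2017)]{Civ17} \c{C}ivril, A. (2017). Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885.

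\bibitem[Cohen et al.(2016)]{CMP16} Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. \emph{Proc. APPROX/RANDOM}.

\bibitem[Datta and Zou(2017)]{DZ17} Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.} \textbf{45}.

\bibitem[Ding et al.(2021)]{DKWB21} Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021). The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inform. Theory} \textbf{67}.

\bibitem[Donoho and Elad(2003)]{DE03} Donoho, D. L. and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{Proc. Natl. Acad. Sci. USA} \textbf{100}.

\bibitem[Dragotti and Lu(2014)]{DL14} Dragotti, P. L. and Lu, Y. M. (2014). On sparse representation in Fourier and local bases. \emph{IEEE Trans. Inform. Theory} \textbf{60}.

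\bibitem[Foster et al.(2015)]{FKT15} Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. \emph{Proc. COLT}.

\bibitem[Gilbert et al.(2003)]{GMS03} Gilbert, A. C., Muthukrishnan, S. and Strauss, M. J. (2003). Approximation of functions over redundant dictionaries using coherence. \emph{Proc. SODA}.

\bibitem[Gribonval and Nielsen(2003)]{GN03} Gribonval, R. and Nielsen, M. (2003). Sparse representations in unions of bases. \emph{IEEE Trans. Inform. Theory} \textbf{49}.

\bibitem[Impagliazzo et al.(2001)]{IPZ01} Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} \textbf{63}.

\bibitem[Jaggi(2013)]{Jag13} Jaggi, M. (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{Proc. ICML}.

\bibitem[Koiran and Zouzias(2014)]{KZ14} Koiran, P. and Zouzias, A. (2014). Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inform. Theory} \textbf{60}.

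\bibitem[Lin et al.(2026)]{LMW26} Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

\bibitem[Loh and Wainwright(2012)]{LW12} Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} \textbf{40}.

\bibitem[Moshkovitz and Raz(2010)]{MR10} Moshkovitz, D. and Raz, R. (2010). Two-query PCP with subconstant error. \emph{J. ACM} \textbf{57}.

\bibitem[Natarajan(1995)]{Nat95} Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} \textbf{24}.

\bibitem[Pisier(1981)]{Pis81} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Tao et al.(2018)]{TPB18} Tao, T., Pan, S. and Bi, S. (2018). Calibrated zero-norm regularized LS estimator for high-dimensional error-in-variables regression. arXiv:1804.09312.

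\bibitem[Tropp(2004)]{Tro04} Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} \textbf{50}.

\bibitem[Zhang and Zhang(2014)]{ZZ14} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} \textbf{76}.

\bibitem[Zhang(2002)]{Zha02} Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} \textbf{2}.

\bibitem[Zhang(2013)]{Zha13} Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} \textbf{19}.

\bibitem[Zhang et al.(2014)]{ZWJ14} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proc. COLT}.

\end{thebibliography}
\end{document}
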